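\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\hA}{\widehat{A}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\tr}{\operatorname{trace}}

\title{A short proof of the error bound for single-pass\\ Nystr\"{o}m approximation in mixed precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The shifted single-pass Nystr\"{o}m method approximates a positive semidefinite matrix $A$ from one product with a sketching matrix. Carson and Dau\v{z}ickait\.{e} bounded its total error when this product is formed in low precision. We give a short proof of their theorem. The step that removes the shift is a projection onto the positive semidefinite cone and adds no error, and the remaining steps are handled by two exact matrix identities. The result is an inequality with explicit constants in which nothing is neglected. Its first order part is the original bound, with the rounding error term reduced by the square root of the target rank.
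\end{abstract}

\section{Introduction}

Let $A \in \mathbb{R}^{n\times n}$ be symmetric positive semidefinite and let $\Omega\in\mathbb{R}^{n\times k}$ be a sketching matrix. We study the rounding errors made in computing the Nystr\"{o}m approximation
\begin{equation}\label{eq:nystrom}
A_N = A\Omega\,(\Omega^TA\Omega)^{\dagger}\,\Omega^TA ,
\end{equation}
where $\dagger$ is the pseudoinverse. The usual implementation \cite{Li2017,TroppFixed} approximates $A+\nu I$ for a small shift $\nu$ and subtracts $\nu$ from the eigenvalues at the end. It reads $A$ only to form $A\Omega$. When this product dominates the cost, it is attractive to compute it in a lower precision than the rest.

Carson and Dau\v{z}ickait\.{e} \cite[Theorem~2.1]{CD} analysed this two-precision method. They bounded the total error by the exact Nystr\"{o}m error for $A+\nu I$ plus a rounding error term. Their proof expands a perturbed inverse to first order and estimates the eight products that result. It draws on a perturbation theorem for Cholesky factors and a forward error bound for triangular systems, and it reaches a seven-term bound that is reduced to one term in an appendix. Recent surveys \cite{Carson2026,EKN} refer to this analysis, and we know of no other proof. Bucci, Nakatsukasa, and Park \cite{BNP} prove a stability result that does not depend on the conditioning of $A$, but for a different algorithm, which selects columns of locally maximal volume and uses truncation in place of a shift.

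Our proof rests on two observations. First, if $\hF\hF^T$ is the computed approximation of $A+\nu I$, then the output of the method is the positive semidefinite part of $\hF\hF^T-\nu I$. Removing the shift therefore cannot increase the error, and the shift needs no separate accounting. Second, let $Z$ be the \emph{exact} shifted sketch multiplied by the inverse of the \emph{computed} Cholesky factor. Then $ZZ^T$ can be compared with both the exact approximation and $\hF\hF^T$ by exact identities, and the factors in these identities are bounded using the semidefinite ordering. No expansion is needed, and the only rounding error results we quote are the textbook bounds for inner products, Cholesky factorisation, and substitution.

The individual tools are known. Projection onto the semidefinite cone is described by Higham \cite{Higham1988}, and Tropp, Yurtsever, Udell, and Cevher \cite[Fact~5.1]{TroppPractical} use the fact that it improves a sketched approximation. We have not seen it applied to the removal of the shift. A matrix analogous to $Z$ appears in the analysis of CholeskyQR by Yamamoto, Nakatsukasa, Yanagisawa, and Fukaya \cite{Yamamoto}. The underlying perturbation problem is that of a Schur complement in a semidefinite matrix, studied by Higham \cite{Higham1990} and Stewart \cite{Stewart}.

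Section~\ref{sec:nystrom} contains the algorithm, the assumptions, the theorem, and its proof. Section~\ref{sec:conclusions} gives concluding remarks.

\section{Nystr\"{o}m approximation}\label{sec:nystrom}

The method is given in Algorithm~\ref{alg:nystrom}. Throughout, $\nu\geq 0$ is the shift that is actually used (written $\widehat{\nu}$ in \cite{CD}), and
\[
M=A+\nu I,\qquad B=\Omega^TM\Omega,\qquad M_N=M\Omega B^{\dagger}\Omega^TM
\]
are exact quantities. We write $X\preceq X'$ if $X'-X$ is positive semidefinite. If $P$ is the orthogonal projector onto the range of $M^{1/2}\Omega$, then $M_N=M^{1/2}PM^{1/2}$; see, e.g., \cite{GM}. Hence
\begin{equation}\label{eq:order}
0\preceq M_N\preceq M .
\end{equation}

\begin{algorithm}[ht]
\caption{Shifted single-pass Nystr\"{o}m method \cite{Li2017,TroppFixed}, in the two-precision form of \cite{CD}. Step~\ref{s:sketch} has unit roundoff $u_p$ and the other steps have unit roundoff $u$.}\label{alg:nystrom}
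\begin{algorithmic}[1]
\Require $A$ held in precision $u_p$, and $\Omega$ held in precision $u$
\Ensure factors of the approximation $U\Theta U^T$
\State $Y=A\Omega$ \label{s:sketch}
\State Choose $\nu\ge0$
\State $Y_\nu=Y+\nu\Omega$ \label{s:shift}
\State $B=\Omega^TY_\nu$ \label{s:core}
\State Factorise $(B+B^T)/2=C^TC$ with $C$ upper triangular \label{s:chol}
\State Obtain $F$ from $FC=Y_\nu$ by substitution \label{s:solve}
\State Take the thin SVD $F=U\Sigma V^T$ \label{s:svd}
\State $\Theta=\max(0,\Sigma^2-\nu I)$ \label{s:unshift}
\end{algorithmic}
\end{algorithm}

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, let $W_1\in\mathbb{R}^{n\times k}$ hold orthonormal eigenvectors for the first $k$, and let $A_k$ be the corresponding best rank-$k$ approximation. The bound in \cite{CD} is stated in terms of
\[
\kappa_2(A_k+\nu I_k)=\frac{\lambda_1+\nu}{\lambda_k+\nu},
\qquad
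\widetilde\kappa(\Omega)=\|\Omega\|_F\,\|(W_1^T\Omega)^{-1}\|_2 .
\]
Whenever $\widetilde\kappa(\Omega)$ appears, $W_1^T\Omega$ is understood to be nonsingular, as it must be in \cite[(2.13)]{CD}.

\subsection{Finite precision analysis}\label{sec:setting}

We work in the standard model of floating point arithmetic \cite[Section~2.2]{HighamBook} and put
\[
\gamma_j=\frac{ju}{1-ju},\qquad
\gamma_j^{(p)}=\frac{ju_p}{1-ju_p},\qquad
\widetilde\gamma_n^{(p)}=\gamma_{cn}^{(p)},
\]
where $c$ is an absolute constant and the denominators are taken to be positive. Computed matrices carry hats, $\tB$ is the computed symmetric matrix passed to the Cholesky factorisation, and $\hA_N=U\Theta U^T$ is the output. The factorisation is understood to run to completion, since otherwise there is no output. The error accumulated up to step~\ref{s:chol} is
\[
\Delta_2=\hC^T\hC-B .
\]
The hypotheses of \cite[Theorem~2.1]{CD} are the following, with the same numbering.
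\begin{enumerate}
\item The SVD is exact. As in the proof in \cite{CD}, so is step~\ref{s:unshift}.\label{a:svd}
\item The precisions satisfy $u\le u_p$.
\item There is neither overflow nor underflow.
\item $\kappa_2(\tB)\ll u^{-1}$.\label{a:core}
\item $B$ is positive definite and $\|B^{-1}\|_F\|\Delta_2\|_F<1$.\label{a:pert}
\item $\nu\le c(n,k)\,u_p\|A\|_F\|\Omega\|_F^2$ for a dimensional constant $c(n,k)$.\label{a:shift}
\item $\kappa_2(A_k+\nu I_k)\,\widetilde\kappa(\Omega)^2\ll\min\{u_p^{-2},u^{-1}\}$.\label{a:cond}
\end{enumerate}
To obtain explicit constants, we use assumption~\ref{a:core} in the form
\begin{equation}\label{eq:core}
10\,k\gamma_{k+1}\,\kappa_2(\tB)\le1 ;
\end{equation}
the form used in \cite[Appendix~A.1]{CD} is $4k^{3/2}(k+1)u\,\kappa_2(\tB)<1$. As in \cite{CD}, the symbol $\lesssim$ denotes an inequality from which terms of second and higher order in the unit roundoffs have been omitted.

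We quote three results from \cite{HighamBook}. Absolute values and the inequalities between them are entrywise.
\begin{itemize}
\item[(R1)] In a computed inner product of length $n$, each term is multiplied by at most $n$ rounding factors $1+\delta$. A product of at most $j$ such factors with $|\delta|\le u_p$ differs from $1$ by at most $\gamma_j^{(p)}$ \cite[Section~3.1 and Lemma~3.1]{HighamBook}.
\item[(R2)] A Cholesky factorisation of the $k\times k$ matrix $\tB$ that runs to completion gives $|\hC^T\hC-\tB|\le\gamma_{k+1}|\hC|^T|\hC|$ \cite[Theorem~10.3]{HighamBook}. (The proof there uses only symmetry and completion.)
\item[(R3)] Substitution applied to a nonsingular $k\times k$ triangular system $Tx=b$ gives $(T+\Delta T)\widehat x=b$ with $|\Delta T|\le\gamma_k|T|$ \cite[Theorem~8.5]{HighamBook}. Applied to each row of $\hF$, this gives $|\hF\hC-\hY_\nu|\le\gamma_k|\hF||\hC|$.
\end{itemize}

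\subsection{Preliminary results}

The first lemma disposes of the shift.

\begin{lemma}\label{lem:shift}
For any $\hF\in\mathbb{R}^{n\times k}$ and $\nu\ge0$, the matrix $\hA_N$ produced by steps~\ref{s:svd} and~\ref{s:unshift} satisfies
\[
\|A-\hA_N\|_F\le\|M-\hF\hF^T\|_F .
\]
\end{lemma}

\begin{proof}
The matrix $\hF\hF^T-\nu I$ has eigenvalues $\sigma_i^2-\nu$ on the columns of $U$, and $-\nu$ on their orthogonal complement. Replacing the negative ones by zero gives $\hA_N$. Thus $\hF\hF^T-\nu I=\hA_N-N$ with $N\succeq0$ and $\hA_NN=0$, and
\[
\|M-\hF\hF^T\|_F^2=\|A-\hA_N+N\|_F^2=\|A-\hA_N\|_F^2+2\tr(AN)+\|N\|_F^2 .
\]
Since $A$ and $N$ are positive semidefinite, $\tr(AN)\ge0$.
\end{proof}

The second lemma is the estimate \cite[(2.15)]{CD}, which we prove again for completeness.

\begin{lemma}\label{lem:K}
If $B$ is positive definite, then
\[
K:=\|M\|_2\,\|B^{-1}\|_2\,\|\Omega\|_F^2\le\kappa_2(A_k+\nu I_k)\,\widetilde\kappa(\Omega)^2 .
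\]
\end{lemma}

\begin{proof}
We have $\|M\|_2=\lambda_1+\nu$, and $\lambda_k+\nu>0$ because $M$ has rank at least $k$. From $M\succeq(\lambda_k+\nu)W_1W_1^T$ we get $\lambda_{\min}(B)\ge(\lambda_k+\nu)\,\sigma_{\min}(W_1^T\Omega)^2$.
\end{proof}

\subsection{Finite precision error bound}

We can now state the theorem.

\begin{theorem}\label{thm:main}
Let $\hA_N$ be the output of Algorithm~\ref{alg:nystrom} for a symmetric positive semidefinite matrix $A$, and suppose that assumptions \ref{a:svd}--\ref{a:pert} hold. Put
\[
\gamma=\gamma^{(p)}_{2n+4},\qquad
\alpha=\|A\|_F+\nu,\qquad
\eta=\|B^{-1}\|_2\|\Delta_2\|_2<1 .
\]
Then
\begin{equation}\label{eq:explicit}
\|A-\hA_N\|_F\le\|M-M_N\|_F+\Big(10+\frac{2\gamma\alpha}{\|M\|_2}\Big)\frac{\gamma\alpha K}{(1-\eta)^{3/2}} .
\end{equation}
In particular, under assumptions \ref{a:svd}--\ref{a:cond},
\begin{equation}\label{eq:first}
\|A-\hA_N\|_F\lesssim\|(A+\nu I)-(A+\nu I)_N\|_F+\widetilde\gamma_n^{(p)}\,\kappa_2(A_k+\nu I_k)\,\widetilde\kappa(\Omega)^2\,\|A\|_F .
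\end{equation}
\end{theorem}

Theorem~2.1 of \cite{CD} is \eqref{eq:first} with an additional factor $k^{1/2}$ in the last term, so it follows at once.

\begin{proof}
We record the errors of the individual steps, pass from $M_N$ to $\hF\hF^T$ through one intermediate matrix, and then read off the first order term.

\medskip
\emph{Part 1. The rounding errors.}
An entry of $M\Omega$ is a sum of terms $a_{il}\omega_{lj}$ and $\nu\omega_{ij}$. In $\hY_\nu$, a term of the first kind carries at most $n+2$ rounding factors: one from converting $\Omega$ to precision $u_p$, $n$ from step~\ref{s:sketch}, and one from step~\ref{s:shift}. A term of the second kind carries two. Step~\ref{s:core} and the symmetrisation add at most $n+2$ more. Since $u\le u_p$, (R1) gives
\[
|\hY_\nu-M\Omega|\le\gamma\,(|A|+\nu I)|\Omega|,\qquad
|\tB-B|\le\gamma\,|\Omega|^T(|A|+\nu I)|\Omega| .
\]
We take norms here, using $\|\,|A|+\nu I\,\|_2\le\alpha$, and in (R2) and (R3):
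\begin{align}
\|\tB-B\|_F&\le\gamma\alpha\|\Omega\|_F^2, &
\|\hC^T\hC-\tB\|_F&\le\gamma_{k+1}\|\hC\|_F^2, \label{eq:errC}\\
\|\hY_\nu-M\Omega\|_F&\le\gamma\alpha\|\Omega\|_F, &
\|\hF\hC-\hY_\nu\|_F&\le\gamma_k\|\hF\|_F\|\hC\|_F. \label{eq:errF}
\end{align}
Let $\tau=k\gamma_{k+1}$, so that $\|\hC^T\hC-\tB\|_2\le\tau\|\hC\|_2^2$. By \eqref{eq:core}, $\tau\le1/10$ and $\sigma_{\min}(\tB)\ge10\tau\|\tB\|_2\ge9\tau\|\hC\|_2^2$. Hence $\sigma_{\min}(\hC)^2\ge8\tau\|\hC\|_2^2$, and
\begin{equation}\label{eq:rho}
\rho:=k^{1/2}\gamma_k\|\hC\|_F\|\hC^{-1}\|_2\le\tau\,\kappa_2(\hC)^2\le1/8 .
\end{equation}

\medskip
\emph{Part 2. The computed approximation.}
The inequalities \eqref{eq:errC}--\eqref{eq:rho}, the claim \eqref{eq:explicit}, and the numbers $\eta$ and $K$ are unchanged if we multiply $A$ and $\nu$ by $a^2$, $\Omega$ by $b$, and $\hY_\nu,\tB,\hC,\hF$ by $a^2b,\ a^2b^2,\ ab,\ a$, respectively, where $a,b>0$. We may therefore take $\|M\|_2=\|\Omega\|_F=1$. Then $\alpha\ge1$ and $\tr(B)\le1$, so $K=\|B^{-1}\|_2\ge k$.

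Put $t=(1-\eta)^{-1}$ and
\[
Z=M\Omega\,\hC^{-1}.
\]
Since $\|\Delta_2\|_2=\eta\lambda_{\min}(B)$, we have $t^{-1}B\preceq\hC^T\hC\preceq2B$, and so $\|B^{1/2}\hC^{-1}\|_2^2\le t$. By \eqref{eq:order}, $\|M\Omega B^{-1/2}\|_2\le1$. It follows that
\begin{equation}\label{eq:norms}
\|\hC\|_F^2\le2,\qquad
\|\hC^{-1}\|_2^2\le tK,\qquad
\|Z\|_2^2\le t,\qquad
\|M\Omega B^{-1}\|_2^2\le K .
\end{equation}

We first compare $M_N$ with $ZZ^T$, using the identity
\[
M_N-ZZ^T=M\Omega\big(B^{-1}-(\hC^T\hC)^{-1}\big)\Omega^TM=(M\Omega B^{-1})\,\Delta_2\,\hC^{-1}Z^T .
\]
By \eqref{eq:errC} and \eqref{eq:norms}, $\|\Delta_2\|_F\le\gamma\alpha+2\gamma_{k+1}\le3\gamma\alpha$, and
\begin{equation}\label{eq:half1}
\|M_N-ZZ^T\|_F\le tK\|\Delta_2\|_F\le3t\gamma\alpha K .
\end{equation}

We next compare $ZZ^T$ with $\hF\hF^T$, using the identity
\[
\hF\hF^T-ZZ^T=ZD^T+DZ^T+DD^T,\qquad D=\hF-Z=(\hF\hC-M\Omega)\hC^{-1}.
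\]
Let $x=t^{1/2}+\|D\|_F$ and $\varepsilon=\gamma\alpha K^{1/2}$. Then $\|\hF\|_F\le k^{1/2}\|\hF\|_2\le k^{1/2}x$, so \eqref{eq:errF} and \eqref{eq:norms} give $\|D\|_F\le t^{1/2}\varepsilon+\rho x$. That is, $x\le t^{1/2}(1+\varepsilon)/(1-\rho)$. With \eqref{eq:rho} we obtain
\begin{equation}\label{eq:half2}
\begin{aligned}
\|\hF\hF^T-ZZ^T\|_F&\le2t^{1/2}\|D\|_F+\|D\|_F^2=x^2-t\\
&\le t\,\frac{(1+\varepsilon)^2-(1-\rho)^2}{(1-\rho)^2}\le\frac{4t}{3}\,(2\varepsilon+2\rho+\varepsilon^2).
\end{aligned}
\end{equation}
Because $1\le k\le K$, we have $\varepsilon\le\gamma\alpha K$ and, by \eqref{eq:norms}, $\rho\le\gamma(2tkK)^{1/2}\le(2t)^{1/2}\gamma\alpha K$. Adding \eqref{eq:half1} and \eqref{eq:half2} therefore gives
\begin{equation}\label{eq:sum}
\|M_N-\hF\hF^T\|_F\le\Big(3+\frac83+\frac{8\sqrt2}{3}+\frac43\gamma\alpha\Big)t^{3/2}\gamma\alpha K\le(10+2\gamma\alpha)\,t^{3/2}\gamma\alpha K .
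\end{equation}
By Lemma~\ref{lem:shift}, $\|A-\hA_N\|_F\le\|M-M_N\|_F+\|M_N-\hF\hF^T\|_F$. This proves \eqref{eq:explicit}.

\medskip
\emph{Part 3. The first order bound.}
In the original scaling, the last term of \eqref{eq:explicit} equals $10\gamma K\|A\|_F\,\phi$, where
\begin{equation}\label{eq:phi}
\phi=\Big(1+\frac{\gamma\alpha}{5\|M\|_2}\Big)\Big(1+\frac{\nu}{\|A\|_F}\Big)(1-\eta)^{-3/2}.
\end{equation}
Each factor is $1+O(u_p)$: the first because $\alpha\le n^{1/2}\|M\|_2$, the second by assumption~\ref{a:shift}, and the third because the bound on $\Delta_2$ in Part~2 gives $\eta\le3\gamma\alpha K/\|M\|_2$. Replacing $\phi$ by $1$ thus omits only terms of second and higher order. Finally, $10\gamma\le\gamma^{(p)}_{20n+40}\le\widetilde\gamma_n^{(p)}$, and Lemma~\ref{lem:K} gives \eqref{eq:first}.
\end{proof}

The argument also bounds the distance from $\hA_N$ to $M_N$, which is the subject of \cite[(2.39)]{CD}. The diagonal entries of $\Sigma^2-\Theta$ lie in $[0,\nu]$, so by \eqref{eq:sum}, $\|\hA_N-M_N\|_F$ is at most the last term of \eqref{eq:explicit} plus $k^{1/2}\nu$.

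\subsection{The role of the assumptions}

This subsection is not needed for the proof. It compares the terms omitted in \eqref{eq:first}, all of which are displayed in \eqref{eq:phi}, with those omitted in \cite{CD}.

The first factor of $\phi$ is controlled by assumption~\ref{a:cond}, which \cite[Appendix~A.4]{CD} uses to bound $\gamma_n^{(p)}\|A\|_F/\|M\|_2$ by $\kappa_2(A_k+\nu I_k)^{-1/2}\,\widetilde\kappa(\Omega)^{-1}\le1$. The second accounts for products of $\nu$ with a unit roundoff, which \cite{CD} also removes by assumption~\ref{a:shift}. The third is a relative correction of order $\eta$, as is the remainder dropped in \cite{CD} when $(B+\Delta_2)^{-1}$ is expanded. If, for instance, $\gamma\alpha\le\|M\|_2$, $\nu\le\|A\|_F$, and $\eta\le1/2$, then $\phi<7$ and \eqref{eq:first} holds with $\le$ in place of $\lesssim$.

Under assumption~\ref{a:pert} as stated, an exact inequality must contain a factor that grows as $\eta\to1$. The mechanism is the one described in \cite[Section~1]{BNP}, and the following example realises it with actual rounding errors. Let $u_p=2^{-24}$, $d=2^{-12}+2^{-22}$, and
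\[
A=\begin{bmatrix}1&-3\\-3&9\end{bmatrix},\qquad
\Omega=\begin{bmatrix}3+d\\1\end{bmatrix}.
\]
In IEEE single precision without fused multiply-add, the only inexact operation in step~\ref{s:sketch} rounds $3(3+d)$ to $9+3d+2^{-22}$. Thus $\hY=(d,\,-3d-2^{-22})^T$ and $\Omega^T\hY=d^2-2^{-22}$, whereas $\Omega^TA\Omega=d^2$. Fix $0<\delta<2^{-24}$ and let $\nu$ be $(2^{-22}-d^2+\delta)/\|\Omega\|_F^2$ rounded to precision $u$. As $u\to0$,
\[
B\to2^{-22}+\delta,\qquad
\hC^2\to\delta,\qquad
\eta\to\frac{2^{-22}}{2^{-22}+\delta}<1,\qquad
\lim\|\hF\|_2^2>\frac{d^2}{\delta}.
\]
Moreover $\kappa_2(\tB)=\kappa_2(A_1+\nu I_1)=1$, $\nu<u_p$, and $\widetilde\kappa(\Omega)^2=10\|\Omega\|_F^2/d^2<101\,u_p^{-1}$. All seven assumptions therefore hold once $u$ is small enough. As $\delta\to0$, the right-hand side of \eqref{eq:first} stays bounded, while $\|\hA_N\|_F=\|\hF\|_2^2-\nu$ does not. So the omission of higher order terms is an essential part of the statement of \eqref{eq:first} and of \cite[Theorem~2.1]{CD}, whereas \eqref{eq:explicit} holds for every $\eta<1$.

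\section{Conclusions}\label{sec:conclusions}

We have derived the error bound of Carson and Dau\v{z}ickait\.{e} from a projection argument, two matrix identities, and three standard rounding error results. The proof removes the factor $k^{1/2}$ and makes the higher order terms explicit. The explicit inequality needs neither the upper bound on the shift nor the conditioning assumption on $A_k$.

The rounding error term is still proportional to $K$, which is large when the eigenvalues of $A$ decay quickly and the shift is small. This limitation of the original bound is pointed out in \cite{BNP}, and we have not addressed it here.

\end{document}
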